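# Residual Allocation Models That Are Exchangeable up to a Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A random partition of the positive integers is called *dominated* if its law has a density with respect to the law of some exchangeable partition. This paper studies domination for residual allocation models with independent factors in $(0,1)$ and frequencies summing to one. Only the two-parameter family of these models is exchangeable. Every such model is shown to be either dominated or separated from all exchangeable partitions by a single event, and a finite dimensional criterion decides which. If the means of the factors are bounded away from zero, the criterion is convergence of an explicit series. Under regularity conditions on moments, a dominated model must follow a path of finite energy through the two-parameter family. Exact classifications by such paths are given for regular beta factors, and for factors whose laws are relatively compact in total variation. For a subordinator whose local index is Lipschitz and stays in a compact part of $(0,1)$, the associated partition is equivalent to a residual allocation model iff the index has finite energy. So there are exchangeable partitions, singular to every mixture of the two-parameter family, whose factors are independent up to a density.

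## 1 Introduction

Pitman [13] called a random partition of $\mathbb N$ *partially exchangeable* if the probability of each partition of $\{1,\dots,n\}$ depends only on the sizes of its classes, listed in order of appearance. He showed that the classes then have limiting frequencies $P_1,P_2,\dots$, whose joint distribution determines that of the partition. The simplest way to specify this distribution is by a *residual allocation model*
$$P_i=(1-W_1)\cdots(1-W_{i-1})W_i \tag{1}$$
with independent factors $W_i$. It is assumed throughout that $0<W_i<1$ and $\sum P_i=1$. The partition is exchangeable iff $(P_i)$ is invariant under size-biased permutation. This is so in the two-parameter model
$$W_i\sim\mathrm{beta}(1-\alpha,\ \theta+i\alpha),\qquad 0\le\alpha<1,\quad \theta>-\alpha. \tag{2}$$
McCloskey [11], for identically distributed factors, and Pitman [14], in general, proved that there are no other cases.

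Later work has reached the same conclusion from weaker hypotheses. Gnedin, Haulk and Pitman [5] need only that $W_1$ be independent of the other factors. Gil-Leyva, Lijoi, Mena and Prünster [3] treat Markovian factors, under side conditions. In another direction, Pitman and Yakubovich [17] showed that a stationary partially exchangeable partition is exchangeable. See Gnedin [4] for the finite case.

All these results concern exact identities in distribution. But almost sure properties of a partition, and what can be decided with certainty by observing it, depend only on the null sets of its law. So it is natural to ask when independence and exchangeability are compatible *up to a density*. For sequences nothing new arises. By de Finetti's theorem and Kolmogorov's zero-one law, a product law with a density relative to an exchangeable law has a density relative to an i.i.d. law, and Kakutani's theorem [10] says when that happens. The analogous guess for partitions is that the model must have a density relative to (2).

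This guess is false. The parameters can drift, and the admissible drift is measured by an energy. To a sequence of laws $\mathrm{beta}(1-\alpha_i,\theta_i)$ attach the numbers
$$e_i=\theta_i^2(\alpha_{i+1}-\alpha_i)^2+(\theta_{i+1}-\theta_i-\alpha_i)^2, \tag{3}$$
which vanish for (2). Under regularity conditions on moments, every model with a density relative to an exchangeable partition has moments that track such a sequence with $\sum e_i/\theta_i<\infty$. No assumption is made about the exchangeable partition. For regular beta factors, and for arbitrary factors whose laws are relatively compact in total variation, the exact condition is to be close in Kakutani's sense to a sequence with $\sum e_i<\infty$. For example, $\mathrm{beta}(1,i^\gamma)$ factors, $0<\gamma<1$, qualify iff $\gamma<1/2$.

For frequencies that decay like a power, the question is answered for the Poisson–Kingman partitions [12, 15] whose Lévy density has a Lipschitz local index in a compact part of $(0,1)$. Such a partition is equivalent to a residual allocation model if the index has finite energy. Otherwise it is singular to all such models. The index need not converge in the first case. This goes well beyond the known equivalence of the laws (2) with a fixed $\alpha>0$, due to Pitman and Yor [18].

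Section 2 fixes notation. Section 3 gives a dichotomy and a criterion valid for all models. Section 4 reduces the criterion to a series when the means of the factors are bounded away from zero. The general necessary condition of finite energy is proved in Section 5. Sections 6, 7 and 8 contain the three exact classifications. The condition of Section 5 is not claimed to be sufficient. For factors with vanishing means outside the classes of Sections 6 and 8, the only exact criterion offered is that of Section 3.

## 2 Preliminaries

Write $\bar w=1-w$ and $[a]_k=a(a+1)\cdots(a+k-1)$. The letters $c,C$ denote positive constants that do not depend on the position of a factor in the sequence.

Let $\Omega$ be the set of sequences $(W_i)$ in $(0,1)$ with $\sum W_i=\infty$. By (1) it is also the set of sequences of positive frequencies with sum 1. A *model* is a product law $\mathbb P=\bigotimes_{i\ge1}F_i$ on $\Omega$, and $\mathbb P_n$ is the model $\bigotimes_{i\ge n}F_i$. Until Section 8, $E$ denotes expectation under $\mathbb P$. For $j\ge i$ put
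$$m_i=EW_i,\qquad R_{ij}=\bar W_i\cdots\bar W_{j-1},\qquad S_{ij}=ER_{ij},\qquad p_{ij}=R_{ij}W_j .$$
Since $1-\sqrt{1-m}\ge m/2$, a telescoping sum gives
$$\sum_{j\ge i}m_j\sqrt{S_{ij}}\le2. \tag{4}$$
Call the means *almost decreasing* if $m_j\le Cm_i$ for all $i\le j$. In that case comparison with a geometric series gives
$$\sum_{i\le j}\sqrt{S_{ij}}\le C/m_j. \tag{5}$$

By [13, Theorem 15], the frequencies are a function of the partition, and the conditional law of a partially exchangeable partition given its frequencies is always the same. So absolute continuity and singularity can be decided on $\Omega$.

For a finite measure $\mu$ on $\Omega$, let $\mu^*$ be its image under size-biased permutation. Call a law $\mathbb Q$ on $\Omega$ *exchangeable* if $\mathbb Q^*=\mathbb Q$. By [13, Corollary 16] this means that the associated partition is exchangeable. Conditioning an exchangeable partition to have frequencies in $\Omega$ keeps it exchangeable, so no others need be considered.

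Let $\mathcal F_i$ be generated by the ranked frequencies together with $P_1,\dots,P_i$. A law is exchangeable iff, for each $i$,
$$\text{given }\mathcal F_{i-1},\ W_i\text{ is a size-biased pick from }(p_{ij},\ j\ge i). \tag{6}$$
In particular, deleting $W_1$ from an exchangeable law leaves an exchangeable law.

**Definition 1** A finite measure on $\Omega$ is *dominated* if it is absolutely continuous with respect to some exchangeable law.

For finite measures let $H(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The distance $H$ does not increase if both measures are mapped by the same function, increased by the same measure, or multiplied by the same function with values in $[0,1]$. Two classical theorems will be used.

* *Kakutani* [10]. If $\sum H(F_i,F_i')^2=\infty$, the two product laws are singular. If the sum is finite, $H(\mathbb P_n,\mathbb P'_n)\to0$.
* *Kabanov, Liptser and Shiryaev* [9]. Suppose $\mathbb P\ll\mathbb Q$ on each $\sigma$-field of a generating filtration. If the squared distances $H^2$ between their one-step conditional laws have a finite sum $\mathbb P$-a.s., then $\mathbb P\ll\mathbb Q$.

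**Lemma 2** *Let $K$ be a conditional distribution for $\mathbb Q$ given a $\sigma$-field $\mathcal G$. If $\mu\ll\mathbb Q$, then $\mu\ll\mu K$. In particular, $\mu$ is dominated iff $\mu\ll\mu^*$.*

**Proof.** If $\mu=g\mathbb Q$ then $\mu K=\mathbb Q(g\mid\mathcal G)\,\mathbb Q$, and $\mathbb Q(g\mid\mathcal G)>0$ a.s. on $\{g>0\}$. For the last assertion take $\mathcal G=\mathcal F_0$. □

## 3 A dichotomy

Let $B=\{l,\dots,n\}$. To *reshuffle* $B$ is to rearrange $P_l,\dots,P_n$ at random, giving each arrangement probability proportional to its value of
$$\prod_{j\in B}(P_j+P_{j+1}+\cdots)^{-1}.$$
This operation involves only the factors with indices in $B$. Under an exchangeable law it is the conditional distribution of the order within $B$ given everything else. A law for these factors is fixed by reshuffling iff it has the finite dimensional symmetry of [13, Corollary 16(iii)].

Let $\Delta_{ln}$ be the distance $H$ between $F_l\otimes\cdots\otimes F_n$ and its image under reshuffling.

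**Theorem 3** *For every model $\mathbb P$, exactly one of the following holds:*

(i) *$\mathbb P$ is dominated;*

(ii) *some event has probability one under $\mathbb P$ and probability zero under every exchangeable law.*

*The same alternative holds for all the $\mathbb P_n$. It is* (i) *iff*
$$\lim_{l\to\infty}\ \sup_{n\ge l}\Delta_{ln}=0. \tag{7}$$
*In that case $\sum\Delta_{ln}^2<\infty$ along every sequence of disjoint intervals $\{l,\dots,n\}$.*

**Proof.** Let $1_{D_n}\mathbb P_n$ be the part of $\mathbb P_n$ that is absolutely continuous with respect to $\mathbb P_n^*$. By Lemma 2, every dominated measure $\mu\le\mathbb P_n$ is carried by $D_n$.

Deleting $W_1$ from $1_{D_1}\mathbb P$ gives a dominated measure below $\mathbb P_2$. Hence $D_1\subset(0,1)\times D_2$ a.s. Conversely, if $\mathbb Q$ is exchangeable then
$$(F_1\otimes\mathbb Q)^*\ge W_1\cdot(F_1\otimes\mathbb Q),$$
because the first atom is picked first with probability $W_1$. So $F_1\otimes\mathbb P_2^*$ is dominated, and therefore so is $F_1\otimes1_{D_2}\mathbb P_2$. This gives the reverse inclusion.

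Iterating, $D_1$ is a.s. a tail event, and the $\mathbb P_n(D_n)$ are all 1 or all 0. In the second case choose $D$ with $\mathbb P(D)=1$ and $\mathbb P^*(D)=0$. Let $K(\omega,D)$ be the probability that a size-biased permutation of $\omega$ lies in $D$. This function is $\mathcal F_0$-measurable and vanishes $\mathbb P$-a.s. So the event $D\cap\{K(\cdot,D)=0\}$ satisfies (ii).

Suppose (i), and reshuffle a sequence of disjoint intervals independently. By Lemma 2, $\mathbb P$ is absolutely continuous with respect to the resulting law. Both laws are products over the intervals and the remaining indices. Kakutani's theorem gives the last assertion, and that implies (7).

For the converse, fix $\omega$. Reshuffling $\{1,\dots,n\}$ is size-biased permutation conditioned on the event $E_n$ that the first $n$ atoms precede all others. Take distinct $j_1,\dots,j_k\le n$. Given that the permutation starts with these atoms, the probability of $E_n$ equals the unconditional probability that the other $n-k$ atoms precede all atoms after the $n$th. This is at least the probability of $E_n$. By Bayes' rule, conditioning on $E_n$ does not lower the probability of any such start. The unconditional probabilities of these starts have a sum tending to 1. So the law of the first $k$ reshuffled frequencies converges in total variation to that of the first $k$ size-biased frequencies.

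Letting $n$ and then $k$ tend to infinity gives $H(\mathbb P_l,\mathbb P_l^*)\le\sup_n\Delta_{ln}$. Under (7) this excludes (ii) for large $l$. □

**Corollary 4** *If $\sum H(F_i,F_i')^2<\infty$, then both models are dominated or neither is.*

**Proof.** For large $n$, $\mathbb P_n$ and $\mathbb P'_n$ are not singular. So they cannot fall under different alternatives. □

## 4 Pairs of consecutive factors

Let $G_i$ be the measure on the triangle $\{x,y>0,\ x+y<1\}$ defined by
$$\int f\,dG_i=E\big[\bar W_i\,f(W_i,\bar W_iW_{i+1})\big].$$
This is the measure $G_2$ of [13, Corollary 16] for the model $\mathbb P_i$. Let $G_i^\top$ be its image under exchange of $x$ and $y$, and put
$$\delta_i=\delta(F_i,F_{i+1})=H(G_i,G_i^\top).$$

**Theorem 5** *Every dominated model satisfies $\sum\delta_i^2<\infty$. A model with almost decreasing means is dominated if $\sum\delta_i^2/m_i^2<\infty$. In particular, a model with $\inf m_i>0$ is dominated iff $\sum\delta_i^2<\infty$.*

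**Proof.** The reshuffled law of a pair, multiplied by $\bar W_i$, is symmetric. Hence $\delta_i\le2\Delta_{i,i+1}$. The first assertion follows from Theorem 3, applied to even and odd $i$ separately.

Let $\mathcal M_i$ be the ranked version of $(p_{ij},j\ge i)$. Let $h_i$ be the distance $H$ between the law of $(\mathcal M_i,W_i)$ and the joint law of $\mathcal M_i$ and a size-biased pick from it. The key estimate is
$$h_i\le\sum_{j\ge i}\sqrt{S_{ij}}\,\delta_j. \tag{8}$$
It is enough to treat $i=1$. Let $\nu_j$, $\beta_j$, $\nu_j'$ be the laws of $(\mathcal M_1,P_j)$ under $\mathbb P$ weighted by $R_{1j}$, $P_j$, $R_{1,j+1}$ respectively. Then $\nu_j=\beta_j+\nu_j'$, and $h_1=H(\nu_1,\sum_j\beta_j)$.

Form the product of three measures: the law of $(W_1,\dots,W_{j-1})$ weighted by $R_{1j}$, the measure $G_j$, and $\mathbb P_{j+2}$. Then $\nu_j'$ is its image under the map to $(\mathcal M_1,R_{1j}x)$. Since $\mathcal M_1$ is symmetric in $x$ and $y$, replacing $G_j$ by $G_j^\top$ turns this image into $\nu_{j+1}$. The first of the three measures has mass $S_{1j}$. Therefore
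$$H(\nu_j',\nu_{j+1})\le\sqrt{S_{1j}}\,\delta_j .$$
The same bound holds between consecutive terms of the sequence $\beta_1+\cdots+\beta_{j-1}+\nu_j$. This sequence starts at $\nu_1$ and converges in total variation to $\sum\beta_j$. That proves (8).

By (4), (5), (8) and the Cauchy–Schwarz inequality,
$$\sum_ih_i^2\le2\sum_i\sum_{j\ge i}\sqrt{S_{ij}}\,\frac{\delta_j^2}{m_j}\le C\sum_j\frac{\delta_j^2}{m_j^2}.$$
Now $\mathbb P=\mathbb P^*$ on $\mathcal F_0$. Also $\mathbb P\ll\mathbb P^*$ on each $\mathcal F_i$, since every possible initial order has positive size-biased probability. By independence of the factors and (6), $h_i^2$ is the expected squared distance between the two conditional laws of $W_i$ given $\mathcal F_{i-1}$. So $\sum h_i^2<\infty$ implies $\mathbb P\ll\mathbb P^*$, by [9]. □

**Remark.** By (8), a model with all $\delta_i=0$ is exchangeable. So McCloskey's theorem has an almost sure form: a model with i.i.d. factors is singular to every exchangeable law unless the factors are $\mathrm{beta}(1,\theta)$.

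## 5 Paths of finite energy

**Definition 6** A model is *regular* if its means are almost decreasing and
$$\operatorname{Var}W_i\ge cm_i^2,\qquad E(W_i\bar W_i)\ge cm_i,\qquad EW_i^k\le C_km_i^k\quad(k\ge1).$$
A *path* for a model is a sequence $(\alpha_i,\theta_i)$ such that $1-\alpha_i$ and $m_i\theta_i$ lie in a compact subset of $(0,\infty)$. Its local energies $e_i$ are given by (3).

The models (2) are regular. Write $\beta_k(a,b)=[a]_k/[a+b]_k$ for the $k$th moment of $\mathrm{beta}(a,b)$.

**Theorem 7** *Every regular dominated model has a path such that*
$$\sum_i\frac{e_i}{\theta_i}<\infty\qquad\text{and}\qquad\sum_i\frac1{\theta_i}\left(\frac{EW_i^k}{\beta_k(1-\alpha_i,\theta_i)}-1\right)^2<\infty\quad\text{for every }k.$$

The natural time scale here is $s=\sum_{j\le i}1/\theta_j$. In that scale the first condition contains a discrete form of $\int(d\alpha/ds)^2ds<\infty$.

Call random variables $U_i$ a *Bessel sequence* if $E(\sum c_iU_i)^2\le C\sum c_i^2$ for all finitely supported $(c_i)$. Orthogonal sequences bounded in $L^2$ are Bessel, and so are sequences with square summable norms. The property is preserved by sums and by bounded deterministic multipliers.

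**Lemma 8** *Let $\mathbb P$ be dominated. Suppose each $M_i$ is bounded and $\mathcal F_i$-measurable, with conditional mean zero and conditional variance $v_i$ under* (6). *If $\sup_iEv_i<\infty$ and $(M_i-EM_i)$ is Bessel, then $\sum(EM_i)^2<\infty$.*

**Proof.** Let $\sum c_i^2<\infty$. Under $\mathbb P^*$ the martingale $\sum c_iM_i$ converges a.s. on the event $\{\sum c_i^2v_i<\infty\}$. This event has $\mathbb P$-probability one, so the series converges $\mathbb P$-a.s. Also $\sum c_i(M_i-EM_i)$ converges in $L^2(\mathbb P)$. Thus $\sum c_iEM_i$ converges for every square summable $(c_i)$, which forces $(EM_i)$ to be square summable. □

**Proof of Theorem 7.** Constants may depend on $k$, and finitely many $i$ may be ignored. The symbol $\varepsilon_i$ stands for any square summable sequence, and $\gamma_i$ for any sequence with $\sum m_i\gamma_i^2<\infty$. Both may change from line to line. Regularity implies $1-m_i\ge c$.

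The beta parameters with first two moments $z_1,z_2$ are given by
$$a+b=\frac{z_1-z_2}{z_2-z_1^2},\qquad a=z_1(a+b),\qquad b=(1-z_1)(a+b). \tag{9}$$
Let $(a_i,b_i)$ correspond in this way to $F_i$. By regularity, $a_i$ and $m_ib_i$ are bounded away from $0$ and $\infty$. Moreover, near these values a small relative change $t$ in $(z_1,z_2)$ makes a relative change $O(t)$ in $a$, $b$ and $\beta_k(a,b)$. Call this *stability of* (9).

*Step 1: power sums.* Put $Q_{ik}=\sum_{j\ge i}p_{ij}^{k+1}$, $q_{ik}=EQ_{ik}$ and $Y_{ik}=Q_{ik}-q_{ik}$. Under (6), $Q_{ik}$ is the conditional mean of $W_i^k$. By (4), $q_{ik}\le Cm_i^k$. From $Q_{ik}=W_i^{k+1}+\bar W_i^{k+1}Q_{i+1,k}$ it follows that
$$q_{ik}=EW_i^{k+1}+q_{i+1,k}E\bar W_i^{k+1}, \tag{10}$$
$$Y_{ik}=\eta_{ik}+\bar W_i^{k+1}Y_{i+1,k}=\sum_{j\ge i}R_{ij}^{k+1}\eta_{jk}, \tag{11}$$
where $\eta_{ik}=W_i^{k+1}+q_{i+1,k}\bar W_i^{k+1}-q_{ik}$. These variables are independent and centered, with $\|\eta_{ik}\|_4\le Cm_i^{k+1}$. Burkholder's inequality and (4) give
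$$\|Y_{ik}\|_4^2\le C\sum_{j\ge i}\sqrt{S_{ij}}\,m_j^{2k+2}\le Cm_i^{2k+1}. \tag{12}$$
The sequence $m_i^{-k}Y_{ik}$ is Bessel, because by (11), (5) and (4),
$$E\Big(\sum_ic_im_i^{-k}Y_{ik}\Big)^2\le C\sum_jm_j^2\Big(\sum_{i\le j}|c_i|\sqrt{S_{ij}}\Big)^2\le C\sum_jm_j\sum_{i\le j}c_i^2\sqrt{S_{ij}}\le C\sum_ic_i^2 .$$

*Step 2: a first martingale.* Lemma 8 applies to $M_i=m_i^{-k}(W_i^k-Q_{ik})$, for which $v_i\le m_i^{-2k}Q_{i,2k}$. It gives
$$EW_i^k=q_{ik}+m_i^k\varepsilon_i. \tag{13}$$
Put $u_{ik}=E(W_i^k\bar W_i)/E\bar W_i^{k+1}$. By (10) and (13),
$$q_{i+1,k}=u_{ik}+m_i^k\varepsilon_i,\qquad EW_{i+1}^k=u_{ik}+m_i^k\varepsilon_i. \tag{14}$$
Since $u_{i1}\ge cm_i$, it follows that $m_{i+1}\ge cm_i$. Since $EW_{i+1}-EW_{i+1}^k\ge E(W_{i+1}\bar W_{i+1})$ for $k\ge2$, it follows also that
$$u_{i1}-u_{ik}\ge cm_i\qquad(k\ge2). \tag{15}$$

*Step 3: a second martingale.* Let
$$N_i=(W_i^k-q_{ik})Y_{i1}-(W_i-q_{i1})Y_{ik}.$$
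Under (6) its conditional mean is $Y_{ik}Y_{i1}-Y_{i1}Y_{ik}=0$. Its conditional variance is at most
$$4(Q_{i,2k}+q_{ik}^2)Y_{i1}^2+4(Q_{i2}+q_{i1}^2)Y_{ik}^2,$$
whose expectation is $O(m_i^{2k+3})$ by (12).

To apply Lemma 8 to $m_i^{-k-3/2}N_i$, it is enough to show that $m_i^{-k-l-1/2}(W_i^k-q_{ik})Y_{il}$ is Bessel after centering, for all $k,l$. With $g_i=(W_i^k-q_{ik})\bar W_i^{l+1}$, formula (11) gives
$$(W_i^k-q_{ik})Y_{il}=(W_i^k-q_{ik})\eta_{il}+(g_i-Eg_i)Y_{i+1,l}+(Eg_i)Y_{i+1,l}.$$
After scaling, the first terms are independent, the second terms are orthogonal, and both are bounded in $L^2$. By (13), $Eg_i=m_i^k(\varepsilon_i+O(m_i))$. So the scaled third terms split into a sequence with square summable norms and a bounded multiple of the Bessel sequence of Step 1.

Lemma 8 now gives $EN_i=m_i^{k+2}\gamma_i$. Writing $W=W_i$,
$$EN_i=\operatorname{Cov}(W^k,\ W^2+q_{i+1,1}\bar W^2)-\operatorname{Cov}(W,\ W^{k+1}+q_{i+1,k}\bar W^{k+1}).$$
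By (14), replacing $q_{i+1,\cdot}$ by $u_{i\cdot}$ changes this by $m_i^{k+2}\varepsilon_i$. Since $E(W^{k+1}+u_{ik}\bar W^{k+1})=EW^k$, the result simplifies to
$$u_{i1}E(W^k\bar W^2)-u_{ik}E(W\bar W^{k+1})=m_i^{k+2}\gamma_i. \tag{16}$$

*Step 4: the moments are nearly beta moments.* Let $\langle f\rangle=E(f(W)\bar W)/E\bar W$ and $\mu_j=\langle w^j\rangle$. Then $u_{ik}=\mu_k/\langle\bar w^k\rangle$, and (16) becomes
$$D_k:=\langle w\rangle\langle w^k\bar w\rangle\langle\bar w^k\rangle-\langle\bar w\rangle\langle w\bar w^k\rangle\langle w^k\rangle=m_i^{k+2}\gamma_i .$$
For $k\ge2$, $D_k$ is a polynomial in $\mu_1,\dots,\mu_{k+1}$ with three properties.

* It vanishes at the moments of every beta law.
* If $\mu_j$ has weight $j$, each monomial has weight at least $k+2$, since the two terms $\mu_1\mu_k$ cancel.
* It is affine in $\mu_{k+1}$, with coefficient $-\langle\bar w\rangle\langle\bar w^k\rangle(u_{i1}+(-1)^ku_{ik})$. By (15) this has modulus at least $cm_i$.

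Let $\mathrm{beta}(a,b)$ have first moments $\mu_1,\mu_2$. Its $j$th moment is $O(m_i^j)$, because $\beta_{j+1}/\beta_j\le j\mu_2/\mu_1$. Induction on $k$, using the three properties, shows that $\mu_k=\beta_k(a,b)+m_i^k\gamma_i$. By (14),
$$EW_{i+1}^k=[a]_k/[b]_k+m_i^k\gamma_i .$$
The first term on the right is the rational function $\beta_k$ evaluated at $(a,b-a)$. Where the relative errors are small, stability of (9) now gives
$$EW_{i+1}^k=\beta_k(a_{i+1},b_{i+1})+m_i^k\gamma_i. \tag{17}$$
At the other indices (17) holds trivially, as both moments are $O(m_i^k)$.

*Step 5: the path.* Let $(1-\alpha_i,\theta_i)$ correspond by (9) to $(q_{i1},q_{i2})$. By (13) and stability,
$$\sum_i\big[(a_i-1+\alpha_i)^2+\log^2(b_i/\theta_i)\big]<\infty. \tag{18}$$
With (17), this proves the second assertion of the theorem.

Let $W'$ have the $\mathrm{beta}(1-\alpha_i,\theta_i)$ law, and put $t_i=\max_{j\le3}m_i^{-j}|EW_i^j-EW'^j|$. Then $\sum m_it_i^2<\infty$, so $m_it_i\to0$. For $k=1,2$, formula (10) gives
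$$q_{i+1,k}=\frac{E(W'^k\bar W')+O(m_i^{k+1}t_i)}{E\bar W'^{k+1}+O(m_it_i)}=\frac{[1-\alpha_i]_k}{[\theta_i+1]_k}\big(1+O(m_it_i)\big).$$
By stability at index $i+1$, the pair $(1-\alpha_i,\ \theta_i+\alpha_i)$ differs from $(1-\alpha_{i+1},\ \theta_{i+1})$ by a relative error $O(m_it_i)$. That is,
$$e_i\le Ct_i^2. \tag{19}$$
This proves the first assertion. □

**Remark.** Engen [2] observed that in the model (2) a single size-biased pick has the law of $P_1$. Formula (13) says that domination forces the moments in his identity to match at every stage, with square summable relative errors. Step 3 does the same for a pair of picks.

## 6 Beta factors

General beta factors define the stick-breaking priors of Ishwaran and James [6].

**Theorem 9** *Let $W_i\sim\mathrm{beta}(a_i,b_i)$, where $c\le a_i\le C$, $b_j\ge cb_i$ for $i\le j$, and $\sum1/b_i=\infty$. The model is dominated iff it has a path with*
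$$\sum_i\big[(a_i-1+\alpha_i)^2+\log^2(b_i/\theta_i)+e_i\big]<\infty. \tag{20}$$

**Proof.** The model is regular. If it is dominated, take the path of Step 5 above. As the $F_i$ are beta laws, (18) gives $\sum t_i^2<\infty$. Then (19) gives (20).

Conversely, for first parameters in a compact subset of $(0,\infty)$ and second parameters bounded away from zero,
$$H\big(\mathrm{beta}(a,b),\mathrm{beta}(a',b')\big)\le C\big(|a-a'|+|\log(b/b')|\big), \tag{21}$$
since the scores $\log W$ and $b\log\bar W$ have bounded variance. By Corollary 4 it may be assumed that $F_i=\mathrm{beta}(1-\alpha_i,\theta_i)$.

For large $i$, $\theta_i+\alpha_i=\theta_{i+1}+o(1)$ is bounded away from zero. Replacing $F_{i+1}$ by $\mathrm{beta}(1-\alpha_i,\theta_i+\alpha_i)$ makes $G_i$ symmetric, with density proportional to $(xy)^{-\alpha_i}(1-x-y)^{\theta_i+\alpha_i-1}$. By (21), $\delta_i\le C\sqrt{e_i}/\theta_i$. Now apply Theorem 5. □

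**Corollary 10** *Assume the conditions of Theorem 9.*

(i) *If $a_i=1$ and $b_i=i^\gamma$ with $0<\gamma<1$, the model is dominated iff $\gamma<1/2$.*

(ii) *If $b_i=i^\gamma$ with $0<\gamma<1$, some choice of $(a_i)$ gives a dominated model iff $\gamma<3/4$.*

(iii) *If $ci\le b_i\le Ci$, the model is dominated iff it is equivalent to a model* (2).

**Proof.** For sufficiency, take $(\alpha_i,\theta_i)=(0,b_i)$ in (i). In (ii) take $\theta_i=b_i$ and $\alpha_i=1-a_i=b_{i+1}-b_i$. Then $e_i$ has order $i^{2\gamma-2}$ and $i^{4\gamma-4}$ respectively.

Now suppose (20), so that $\theta_i\sim b_i$. In (i), $\theta_{i+1}-\theta_i$ is square summable. Hence $\theta_{2n}-\theta_n=o(n^{1/2})$, and $\gamma<1/2$.

In (ii), the oscillation of $\alpha_i$ on $[n,3n]$ is $o(n^{1/2-\gamma})$. Hence
$$\theta_{3n}-2\theta_{2n}+\theta_n=o(n^{3/2-\gamma})+o(n^{1/2}).$$
The left side has exact order $n^\gamma$, so $\gamma<3/4$.

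In (iii), $\sum i^2(\alpha_{i+1}-\alpha_i)^2<\infty$. By Hardy's inequalities, $\alpha_i-\alpha$ is square summable for some $\alpha$, and then so is $\theta_i/i-\alpha$. Necessarily $0<\alpha<1$. By (21) and Kakutani's theorem, the model is equivalent to (2) with $\theta=0$. □

In the dominated cases constructed for (i) and (ii), $-\log R_{1n}$ is a.s. of order $n^{1-\gamma}$. Under (2) it is of order $n$ or $\log n$. So these models are singular to every mixture of two-parameter models.

## 7 Compact families of factors

**Theorem 11** *Suppose the $F_i$ lie in a set of laws on $(0,1)$ that is compact in total variation. The model is dominated iff it has a path with*
$$\sum_i\big[H(F_i,\mathrm{beta}(1-\alpha_i,\theta_i))^2+e_i\big]<\infty .$$

The proof needs a linear error bound for the equation $G=G^\top$.

**Lemma 12** *Fix $\theta>0$. If $F$ and $F'$ are sufficiently close to $\mathrm{beta}(1,\theta)$ in total variation, there are $a,b$ with $|a-1|\le1/2$, $|b-\theta|\le\theta/2$ and*
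$$H(F',\mathrm{beta}(a,b))\le C_\theta\,\delta(F,F').$$

**Proof.** On the triangle use the coordinates $X=x/(1-x-y)$ and $Y=y/(1-x-y)$. Put $\xi=X/(1+Y)$ and $\zeta=Y/(1+X)$. Then $\xi$ and $Y$ are the odds of the two factors, and transposition exchanges $(\xi,Y)$ with $(\zeta,X)$. For two $\mathrm{beta}(1,\theta)$ factors, $G$ is a multiple of the law $\pi$ with density proportional to $(1+X+Y)^{-\theta-2}$. Under $\pi$, $\xi$ and $Y$ are independent.

Let $\mathcal H$ be the Hilbert space of pairs $(U,V)$ with $U(\xi),V(Y)\in L^2(\pi)$. The map
$$\Psi(U,V)=U(\xi)V(Y)-U(\zeta)V(X)$$
is bounded and bilinear into $L^2(\pi)$. Its derivative at $(1,1)$ is
$$L(U,V)=U(\xi)+V(Y)-U(\zeta)-V(X).$$

*The kernel of $L$.* Integrate the last formula against a smooth bump function of $Y$, holding either $X$ or $\xi$ fixed. Each argument that is not held fixed has nonzero derivative in $Y$. So on compact subsets of $(0,\infty)$, each of $V$ and $U$ is an average of $\pm L(U,V)$ plus integrals of $U,V$ against smooth compactly supported kernels.

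In particular, solutions of $L(U,V)=0$ are smooth. Applying $\partial_X\partial_Y$ shows that $(1+t)^2(tU'(t))'$ takes the same value at $t=\xi$ and $t=\zeta$, so it is constant. Thus $U$ lies in a space of dimension three, and it determines $V$ up to a constant. Hence $\dim\ker L\le4$.

As functions of the factor $w$, the pairs
$$U=c_1w^p\bar w^{p+r},\qquad V=c_2w^p\bar w^{r},$$
with $(c_1,c_2,p,r)$ near $(1,1,0,0)$, form a smooth manifold $\mathcal N\subset\mathcal H$ of dimension four on which $\Psi=0$. Its tangent space at $(1,1)$ is therefore $\ker L$.

*$L$ is bounded below on $(\ker L)^\perp$.* It is enough to show that if $(U_n,V_n)\to0$ weakly and $L(U_n,V_n)\to0$ in norm, then $(U_n,V_n)\to0$ in norm. The integral representation just used gives convergence in $L^2$ on compact subsets of $(0,\infty)$. It remains to treat the ends.

On the region $X\le1\le Y\le2$, both $Y$ and $\zeta$ stay in a compact set. So $U_n(X/(1+Y))-V_n(X)\to0$ in $L^2(dX\,dY)$ there. Comparing norms in $L^2(0,1)$ for each $Y$ gives
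$$\int_1^2\big(\sqrt{1+Y}\,\|U_n\|-\|V_n\|\big)^2dY\to0 .$$
Hence both of these norms tend to zero.

On the region $X\ge1$, $Y=\lambda X$, $1\le\lambda\le2$, both $\xi$ and $\zeta$ stay in a compact set, and $\pi$ is comparable to $X^{-\theta-1}dX\,d\lambda$. So $V_n(\lambda X)-V_n(X)\to0$ there. In $L^2((1,\infty),X^{-\theta-1}dX)$ the norm of $V_n(\lambda\,\cdot)$ is $\lambda^{\theta/2}\|V_n\|+o(1)$. So this norm tends to zero too.

Thus $V_n\to0$ in norm, and consequently $U_n(\xi)-U_n(\zeta)\to0$. As $\xi>1$ implies $\zeta<1$, also $U_n\to0$.

*Conclusion.* By the inverse function theorem, each $z$ near $(1,1)$ can be written $z=n+v$, with $n\in\mathcal N$ near $(1,1)$ and $v\perp\ker L$ small. Then $\Psi(z)=\Psi(z)-\Psi(n)=Lv+o(\|v\|)$ as $z\to(1,1)$. Hence
$$\operatorname{dist}(z,\mathcal N)\le C\|\Psi(z)\|.$$
Take for $z$ the square roots of the densities of the absolutely continuous parts of $\bar wF$ and $F'$, relative to the corresponding measures for $\mathrm{beta}(1,\theta)$. Then $\|\Psi(z)\|\le C\delta(F,F')$.

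Finally, let $Z$ be a Lebesgue null set carrying the singular parts of the laws of both odds. The event $\{Y\in Z,\ X\notin Z,\ \zeta\notin Z\}$ is null for $G^\top$. Its $G$-measure is at least $c$ times the singular mass of $F'$. So that mass is at most $C\delta^2$. Thus $F'$ is within $C\delta$ of a multiple of a beta law, and normalizing completes the proof. □

**Proof of Theorem 11.** Compactness gives $\inf m_i>0$. Sufficiency follows from Theorem 9 and Corollary 4.

If the model is dominated, then $\sum\delta_i^2<\infty$. Any coordinatewise limit of shifts of $(F_i)$ is a model with all $\delta_i=0$, so it is exchangeable. By [14] it has the form (2), and $\alpha=0$ because its means are bounded below. So for large $i$ the pair $(F_i,F_{i+1})$ lies in one of finitely many neighbourhoods to which Lemma 12 applies.

It follows that $\sum H(F_i,\mathrm{beta}(a_i,b_i))^2<\infty$ for some $(a_i,b_i)$ in a compact subset of $(0,\infty)^2$. This beta model is dominated, by Corollary 4. Theorem 9 and (21) supply the path. □

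**Remark.** The exact equation $G=G^\top$ is studied in [14]. It is a symmetric case of the characterization of Dirichlet laws by neutrality, due to Darroch and Ratcliff [1]. What is needed here is the linear bound, with no assumption of densities.

## 8 Partitions derived from subordinators

Corollary 10(iii) shows that beta factors give nothing new when $m_i$ is of order $1/i$. Other factors do.

Let $\rho$ be the strictly positive Lévy density of a subordinator. Let $\mathbb Q_\rho$ be the exchangeable law of its jumps over a unit time interval, normalized and put in size-biased order. Write
$$x\rho(x)=e^{\psi(s)}\quad\text{at }x=e^{-s},$$
and call $\alpha(s)=\psi'(s)$ the *local index*. It is constant for a stable subordinator.

**Theorem 13** *Suppose that on $[s_0,\infty)$ the local index is Lipschitz, with values in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$. If*
$$\int_{s_0}^\infty\int_0^1\big(\alpha(s+z)-\alpha(s)\big)^2\,dz\,ds<\infty, \tag{22}$$
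*then $\mathbb Q_\rho$ is equivalent to a model. Otherwise it is singular to every model.*

**Proof.** Replacing $\rho$ on $(e^{-s_0},\infty)$ by another positive integrable function gives an equivalent law. So assume $\alpha$ is constant on $(-\infty,s_0]$. In this proof $E$ refers to the subordinator. Estimates are for large $i$, and are uniform in the other variables.

Let $\Phi(t)=\int(1-e^{-tx})\rho(x)dx$ and $\rho_t(dx)=xe^{-tx}\rho(x)dx/\Phi'(t)$. Put
$$A(s)=\frac d{ds}\log\Phi(e^s),\qquad B(s)=-\frac d{ds}\log\Phi'(e^s).$$
A change of variables gives
$$\Phi(e^s)=\int(1-e^{-e^{-z}})e^{\psi(s+z)}dz,\qquad e^s\Phi'(e^s)=\int e^{-z-e^{-z}}e^{\psi(s+z)}dz. \tag{23}$$
So $A(s)$ and $1-B(s)$ are averages of $\alpha(s+z)$ against probability densities bounded by $Ce^{-\epsilon|z|}$. They lie in $[\epsilon,1-\epsilon]$ and have bounded derivatives. Similarly $t^k|\Phi^{(k)}(t)|$ is comparable to $\Phi(t)$ for each $k$. Let $\pi_s$ be the law with density proportional to the second integrand in (23). It is the law of $-\log(tx)$ under $\rho_t$, where $t=e^s$.

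*Step 1: a factor given the later jumps.* Give each jump $x$ an independent exponential time of rate $x$. List the jumps $X_1,X_2,\dots$ in order of their times $\tau_1<\tau_2<\cdots$. This is size-biased order. Put $T_i=\sum_{j>i}X_j$, so that $W_i=X_i/(X_i+T_i)$.

The variable $\Phi(\tau_i)$ has the gamma$(i)$ law. Given $\tau_i=t$, $X_i$ has law $\rho_t$ and is independent of the later jumps. These form a Poisson process of intensity $e^{-tx}\rho(x)$, in size-biased order. Their law has density $e^{\Phi(t)-tT_i}$ relative to the case $t=0$.

Now condition on the later jumps, and write $T_i=e^{-\sigma}$. By Bayes' rule, $\log\tau_i$ has density proportional to
$$e^s\,\Phi(e^s)^{i-1}\Phi'(e^s)\exp(-e^{s-\sigma}). \tag{24}$$
Let $K_i(\sigma)$ be the resulting conditional law of $W_i$. It has a positive density on $(0,1)$.

*Step 2: an expansion of $K_i$.* The logarithmic derivative of (24) is
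$$iA(s)\big(1-e^{g(s)}\big)+O(1),\qquad g(s)=s-\sigma-\log(iA(s)).$$
Since $A'/A=1-A-B$, we have $g'=A+B\in[2\epsilon,2]$. Let $\hat s=\hat s_i(\sigma)$ be the zero of $g$, and let $y=\log\tau_i-\hat s$. Integrating the logarithmic derivative shows that $|y|>u$ has conditional probability at most $Ce^{-ci\min(u,u^2)}$. So $y^2$ has conditional mean $O(1/i)$. The logarithmic derivative has mean zero and equals
$$-iA(\hat s)g'(\hat s)\,y+O(iy^2e^{2|y|})+O(1).$$
So $y$ also has conditional mean $O(1/i)$.

Let $J_i(\sigma)$ be the law of $x/(x+e^{-\sigma})$ under $\rho_t$ with $t=e^{\hat s}$. For $|y|\le1/4$, the ratio $d\rho_{te^y}/d\rho_t$ has two bounded derivatives in $y$ as an element of $L^2(\rho_t)$. Expanding to first order and averaging over $y$ gives
$$H(K_i(\sigma),J_i(\sigma))\le C/i .$$

Under $J_i(\sigma)$, the variable $v=\log(\bar W/W)$ has density proportional to
$$\exp\big(\psi(\sigma+v)-v-e^{\hat s-\sigma-v}\big).$$
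Now $d\hat s/d\sigma=1+\lambda(\hat s)$, where $\lambda=(1-A-B)/(A+B)$. So the Fisher information for $\sigma$ is $I(\hat s)$, where
$$I(s)=\operatorname{Var}_{\pi_s}\big(\alpha(s+z)-\lambda(s)e^{-z}\big).$$
Because $\alpha$ and $\lambda$ are Lipschitz, the square root of this density has a bounded Lipschitz derivative in $\sigma$, as an element of $L^2$. In particular $I$ is bounded and Lipschitz.

Define $s_i$ by $\Phi(e^{s_i})=i$, and put $r_i=\Phi'(e^{s_i})$. Then $\hat s_i(-\log r_i)=s_i$. Set
$$F_i=J_i(-\log r_i),\qquad K_i=K_i(-\log T_i),\qquad d_i=\log(r_i/T_i).$$
The preceding estimates give an expansion of root densities in $L^2$:
$$\sqrt{K_i}=\sqrt{F_i}+d_if_i+O(d_i^2+1/i),\qquad\|f_i\|^2=I(s_i)/4, \tag{25}$$
where $f_i$ is not random.

*Step 3: the size of $d_i$.* Given $\tau_i=t$, the infinitely divisible variable $T_i/\Phi'(t)$ has mean 1 and $k$th cumulant comparable to $\Phi(t)^{1-k}$. Also $|\log(\Phi'(\tau_i)/r_i)|\le C|\log(\Phi(\tau_i)/i)|$. Hence
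$$E\min(d_i^4,1)\le C/i^2. \tag{26}$$
The same cumulant estimates show that $T_i$ is asymptotically normal given $\tau_i$, with relative standard deviation of exact order $i^{-1/2}$. Hence
$$\lim_{u\downarrow0}\ \limsup_{i\to\infty}\ \sup_b\ P\big(|\sqrt i\,d_i-b|\le u\big)=0. \tag{27}$$
By (26), $\sum d_i^4<\infty$ a.s. In particular $T_i=\lim_nr_n/(\bar W_{i+1}\cdots\bar W_n)$ is a function of the later factors. So $K_i$ is the conditional law of $W_i$ given those factors.

*Step 4: the series $\sum I(s_i)/i$ decides.* Suppose it converges. Put $H_i=H(K_i,F_i)$. By (25) and (26), $\sum EH_i^2<\infty$. Given the later factors,
$$Z_i=\sqrt{dF_i/dK_i}\,(W_i)-1$$
has mean $-H_i^2/2$ and second moment $H_i^2$. So $\sum_{i=l}^nZ_i$ and $\sum_{i=l}^nZ_i^2$ tend to zero in probability as $l\to\infty$, uniformly in $n$. The likelihood ratio $\prod_{i=l}^n(1+Z_i)^2$ therefore tends to 1 in the same sense.

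It follows that the laws of $(W_i,i\ge l)$ under $\mathbb Q_\rho$ and $\mathbb P=\bigotimes F_i$ approach each other in total variation. Under both laws, the first $l-1$ factors have a positive conditional density given the rest. So each of $\mathbb Q_\rho$ and $\mathbb P$ is a limit in total variation of laws equivalent to the other. Hence they are equivalent.

Conversely, let $\mathbb P'=\bigotimes F_i'$ be any model that is not singular to $\mathbb Q_\rho$. Put $H_i'=H(K_i,F_i')$. The measure $\sqrt{dK_i\,dF_i'}$ has mass $1-H_i'^2/2$. Integrating out $W_1,\dots,W_n$ in turn gives
$$\int\exp\Big(\tfrac12\sum_{i\le n}H_i'^2\Big)\sqrt{d\mathbb P'\,d\mathbb Q_\rho}\le1 .$$
So $\sum H_i'^2<\infty$ with positive $\mathbb Q_\rho$-probability.

Take an independent copy of the subordinator, marked by a tilde. By the triangle inequality and (25), there is a constant $M$ such that the event
$$D=\Big\{\sum_iI(s_i)(d_i-\tilde d_i)^2\le M\Big\}$$
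has positive probability. By (27), $E[(d_i-\tilde d_i)^21_D]\ge c/i$ for large $i$. Hence $\sum I(s_i)/i<\infty$.

*Step 5: identification of the series.* The gaps $s_{i+1}-s_i$ are comparable to $1/i$, and $I$ is Lipschitz. So the series converges iff $\int^\infty I(s)\,ds<\infty$.

Assume (22). The function $z\mapsto\|\alpha(\cdot+z)-\alpha\|_{L^2(\mathbb R)}$ is even, subadditive, and square integrable on $[0,1]$. It is therefore at most $C(1+|z|)$. So
$$\omega(s)^2=\int\big(\alpha(s+z)-\alpha(s)\big)^2e^{-\epsilon|z|}dz$$
is integrable. Both $A(s)$ and $1-B(s)$ are within $C\omega(s)$ of $\alpha(s)$. Thus $|\lambda|\le C\omega$ and $I\le C\omega^2$.

Assume instead that $\int^\infty I<\infty$. The density of $\pi_s$ is bounded below on $[-2,2]$, so for suitable $a(s)$,
$$\int_{-2}^2\big(\alpha(s+z)-a(s)-\lambda(s)e^{-z}\big)^2dz\le CI(s). \tag{28}$$
Compare this for $s$ and $s+1$ on the overlap of the two intervals. As $1$ and $e^{-z}$ are linearly independent,
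$$|\lambda(s+1)-e^{-1}\lambda(s)|\le C\big(\sqrt{I(s)}+\sqrt{I(s+1)}\big).$$
Since $\lambda$ is bounded, it follows that $\lambda$ is square integrable near $+\infty$. So the left side of (28) remains integrable in $s$ when the term in $\lambda$ is deleted. The triangle inequality then gives (22). □

The Markov structure of size-biased jumps used in Step 1 goes back to Perman, Pitman and Yor [12]. See Pitman and Tran [16] for the representation by exponential times, and James, Lijoi and Prünster [7] for a similar auxiliary variable. The end of Step 4 is the argument of Jeulin's lemma [8].

**Example 14** Condition (22) holds whenever $\int^\infty\alpha'(s)^2ds<\infty$. For instance, let
$$\rho(x)=x^{-1-a}\big(\log(1/x)\big)^\gamma\quad\text{near }0,\qquad 0<a<1,\quad\gamma\ne0.$$
Then $\alpha(s)=a+\gamma/s$, so $\mathbb Q_\rho$ is equivalent to a model. By Step 3, the mass left after $i$ classes is a.s. of exact order $i^{1-1/a}(\log i)^{\gamma/a}$. Under (2) this mass decays exponentially or like a pure power. So $\mathbb Q_\rho$ is singular to every mixture of two-parameter models.

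For $\alpha(s)=\frac12+\frac14\sin(s^\gamma)$ with $0<\gamma<1$, condition (22) holds iff $\gamma<1/2$. In that range, $\mathbb Q_\rho$ is exchangeable and its factors are independent up to a density, although its local index oscillates forever between $1/4$ and $3/4$.
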